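\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,framed}
\newcommand{\M}{\mathcal{M}_{ripe}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\mainmatter

\title{Truthful and Deficit-Free Online Double Auctions with Optimal-Order Loss under Random Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Truthful and Deficit-Free Online Double Auctions}
\institute{}
\maketitle

\begin{abstract}
We study online double auctions in which unit-demand buyers and unit-supply sellers both come and go, and may misreport their valuations, delay their arrivals and advance their departures. We give a randomised mechanism that is truthful in all three respects, individually rational and never in deficit. Suppose that an adversary chooses each trader's valuation and length of stay, that arrival times are independent and uniform over a known period, and that every seller stays for at least a fraction $\tau$ of that period. Then the mechanism obtains, in expectation, a fraction $1-O(1/\sqrt{k}+1/(\tau k))$ of the optimal gain from trade, and hence of the optimal social welfare, where $k$ is the number of efficient trades. It needs no prior information about the valuations, the number of traders, $k$ or $\tau$. For every $\tau$ and all large $k$, we show that this loss is optimal up to a constant factor, even among online algorithms that ignore incentives and the budget.
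\end{abstract}

\section{Introduction}
A double auction matches buyers with sellers of one commodity. Even when all traders are present together, no mechanism is truthful, individually rational, free of deficit and fully efficient~\cite{MS}. McAfee~\cite{McAfee} showed that this conflict disappears in thick markets. Without any prior, the first three properties can be had at the cost of a fraction $1/k$ of the gain from trade, where $k$ is the number of efficient trades.

In an \emph{online} double auction, each trader is available only during a private time interval. The auctioneer must discover the price while trade is under way, and traders can exploit any movement of the price by misreporting their intervals. Zhao, Zhang and Perrussel~\cite{ZZP} showed that no deterministic truthful mechanism is competitive against an unrestricted adversary. They proposed competitive mechanisms for sellers who are present throughout, and these mechanisms may run a deficit. For sellers who only stay for some minimum time, they suggested cutting the market into time slots, and sketched a guarantee under the assumption that prices rise.

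We take up this last setting and ask whether McAfee's theorem has a counterpart in it. Can a prior-free mechanism be \emph{truthful}, \emph{deficit-free} and \emph{asymptotically efficient} when both sides arrive and leave? If so, how long must sellers stay, and how fast can the loss vanish?

\subsection{Contributions}
We answer these questions for independent uniform arrivals over a known period, which we scale to length one. Valuations and lengths of stay are arbitrary, except that each seller stays for at least $\tau$. In particular, a buyer may leave immediately or wait until the end, and his patience may depend on his valuation. For $\tau\ge 1/k$, the best achievable fractional loss of gain from trade is
\[
\Theta\Big(\frac{1}{\sqrt{k}}+\frac{1}{\tau k}\Big).
\]
The lower bound holds for all online algorithms, measured against the offline optimum that respects the traders' intervals (Theorem~\ref{thm:lower}). The upper bound is attained by a single truthful, individually rational and deficit-free mechanism $\M$, even against the optimum that ignores the intervals (Theorems~\ref{thm:truth} and~\ref{thm:upper}). Thus incentives and the budget together increase the worst-case loss by at most a constant factor. The loss vanishes whenever $\tau k\to\infty$, however slowly. A stay of $1/\sqrt{k}$ already gives the same order of loss as an unlimited stay.

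Time slots cannot reach this rate. Take $k$ sellers of valuation $0$ and $k$ buyers of valuation $1$ who do not wait, with $1/k\le\tau\le1$. If each seller is assigned by her own interval to one slot of length $\tau/2$, as in~\cite{ZZP}, then demand and supply in a slot differ by $\Omega(\sqrt{\tau k})$ in expectation. A fraction $\Omega(1/\sqrt{\tau k})$ of the gain is lost.

We decompose the population instead. Each of two random halves trades continuously, at a buying price and a selling price learned from the other half. The two prices only move towards each other, so every trader can be given the best terms available during his stay without causing a deficit. The main remaining difficulty is that patient buyers of low valuation may take every item as it appears, leaving nothing for a valuable buyer who cannot wait. We keep a reserve by \emph{age}: a newly arrived seller may sell only to the better half of the buyers until she has waited for a short time. Under this rule a trader who does not trade has no effect on the other trades in his half, which is what makes the reserve compatible with truthfulness.

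\subsection{Related Work}
Blum \emph{et al.}~\cite{BSZ} studied adversarial online market clearing, with welfare ratios that depend on a known range of valuations. Bredin and Parkes~\cite{BP} and Bredin \emph{et al.}~\cite{BPD} designed deficit-free double auctions that are truthful in valuations and times, and evaluated their efficiency by experiments.

The closest guarantee that we know is due to Feldman and Gonen~\cite{FG}. Their random-order mechanism, which also handles multi-unit participants, is truthful and deficit-free. For unit traders it obtains $1-O(k^{-1/6})$ of the gain from trade, given an estimate of $k$. Its participants never leave and cannot misreport times. Koutsoupias and Lazos~\cite{KL} studied an intermediary who meets $n$ buyers and $n$ sellers in random order, may store items and need not balance the budget. They obtained $1-\tilde O(n^{-1/3})$ of the welfare and, given one free item, a constant fraction of the gain from trade. Constant fractions of the welfare are achievable with budget balance from samples or priors~\cite{DFLLR,BK}. For known arrival rates and price-taking traders, Cohen~\cite{Cohen} showed that storage capacity $C$ gives the tight ratio $C/(C+1)$ against unlimited storage. Our term $1/(\tau k)$ is similar in spirit, with waiting sellers in place of storage. For one-sided auctions with a known supply of $k$ items, Kleinberg~\cite{Kleinberg}, following~\cite{HKP}, obtained the tight ratio $1-\Theta(1/\sqrt{k})$.

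Several of our tools are borrowed. Pricing each half of a market from the other appears in~\cite{BV,MUDA}, learning on doubling time scales in~\cite{Kleinberg}, and monotone online allocation with critical payments in~\cite{HKMP,Parkes}. Protecting stock for valuable customers is classical in revenue management~\cite{Littlewood}. Our analysis uses the notion of truncated variation~\cite{Lochowski}.

Section~\ref{sec:pre} sets out the model and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:mech} specifies the mechanism and proves its economic properties. Section~\ref{sec:upper} bounds its loss, and Section~\ref{sec:con} concludes. Two probabilistic lemmas are proved in the Appendix.

\section{Preliminaries and Notations}\label{sec:pre}
There is a finite set $B$ of \textbf{buyers}, each demanding one unit, and a finite set $S$ of \textbf{sellers}, each supplying one unit. A seller is ``she'', and a buyer or a generic trader is ``he''. Trader $i$ has a private \textbf{type} $\theta_i=(v_i,a_i,d_i)$, with valuation $v_i\ge0$ and $0<a_i\le d_i$. He is \textbf{active} during $[a_i,d_i]$, and $d_i-a_i$ is his \textbf{stay}. As in~\cite{ZZP}, he may report any valuation and any interval $[a_i',d_i']\subseteq[a_i,d_i]$. The report is received at time $a_i'$.

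\begin{definition}
An \textbf{online double auction (ODA)} irrevocably matches buyers with sellers, using only the reports received so far. A pair can be matched only at a time when both are reported to be active. Each trader's payment is settled by his reported departure.
\end{definition}

A matched buyer's utility is his valuation minus his payment, and a matched seller's utility is her receipt minus her valuation. In our mechanism, unmatched traders neither pay nor receive anything and have utility zero.

\begin{definition}
An ODA is \textbf{truthful} if a trader's true type maximises his utility among his permitted reports, and \textbf{individually rational} if it gives him non-negative utility. It is \textbf{deficit-free} if in every trade the buyer pays at least what the seller receives. All three properties must hold for all reports of the other traders and every outcome of the mechanism's coins.
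\end{definition}

The \textbf{gain from trade} $G$ is the total valuation of the matched buyers minus that of the matched sellers. The \textbf{social welfare} is $G+\sum_{i\in S}v_i$. We measure both in the following markets.

\begin{definition}
A \textbf{$\tau$-patient market}, for $\tau>0$, fixes the traders, their valuations and their stays, with every seller's stay at least $\tau$. The arrival times are then drawn independently and uniformly from $(0,1)$.
\end{definition}

To break ties, give the traders fixed distinct real labels, positive for buyers and negative for sellers. The \textbf{key} of a trader is the pair (valuation, label). A \textbf{price} is $\pm\infty$ or a point of $\mathbb{R}^2$, and the \textbf{value} of such a point is its first coordinate. Keys and prices are compared lexicographically.

As a price $p$ increases, the number of buyers above $p$ minus the number of sellers below $p$ falls by one across each key. Hence there is a price $p^*\in\mathbb{R}^2$, different from all keys, at which the two numbers are equal. Call this number $k$, and call these $2k$ traders \textbf{efficient}. Equivalently, $k$ is the largest $r$ such that the $r$-th highest buyer's valuation is at least the $r$-th lowest seller's. We assume $k\ge1$.

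Let $v^*$ be the value of $p^*$, and put $g_i=|v_i-v^*|$. The optimal gain when time is ignored is
\[
G^*=\sum_{i\text{ efficient}}g_i .
\]
The optimal offline gain $G_{Opt}$, which may only match traders whose intervals intersect, is at most $G^*$. We \textbf{rank} the efficient buyers $1,\dots,k$ from the highest key, and the efficient sellers $1,\dots,k$ from the lowest key. Then
\begin{equation}\label{eq:rank}
g_i\le G^*/r\qquad\text{for a trader $i$ of rank $r$.}
\end{equation}
All constants in $O(\cdot)$ are absolute.

\section{No Online Algorithm Has a Loss of Smaller Order}\label{sec:lower}
The bound in this section applies to any online algorithm. The algorithm may be randomised, may know all valuations and stays in advance, and sees each trader's true type on arrival.

\begin{theorem}\label{thm:lower}
There are constants $c>0$ and $k_0$ such that, for all $k\ge k_0$ and $\tau>0$, there is a $\tau$-patient market with $k$ efficient trades in which every online algorithm has
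\[
\E[G]\le\Big(1-c\min\Big\{1,\frac1{\sqrt k}+\frac1{\tau k}\Big\}\Big)\E[G_{Opt}].
\]
All sellers in this market have valuation $0$, so the bound also holds for social welfare.
\end{theorem}

The market has a parameter $\lambda$. There are $k$ sellers of valuation $0$ and $k$ buyers of stay $0$. Among the buyers, $\lceil k/\lambda\rceil$ are \emph{low}, with valuation $1$, and the rest are \emph{high}, with valuation $2$. The algorithm has to decide about the low buyers before it knows whether a surge of high buyers will follow.

Put $L=\lambda^2/k$ and $\eta=1/1000$. A \emph{block} is an interval $[x,x+2L]$. It \emph{follows} a function $f$ if, for all $u\in[0,2]$, the numbers of sellers, high buyers and low buyers arriving in $[x,x+uL]$ are within $\eta\lambda$ of
\[
u\lambda^2,\qquad u\lambda^2+f(u)\lambda,\qquad u\lambda
\]
respectively. The following lemma is proved in the Appendix.

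\begin{lemma}\label{lem:script}
Let $f_0,f_1$ be continuous functions on $[0,2]$ that vanish at $0$ and agree on $[0,1]$. Suppose that either $[x,x+2L]\subseteq[0,1/2]$, or $[x,x+2L]=[0,1]$ and $f_0(2)=f_1(2)=-2$. There are $\gamma>0$ and $\lambda_0$, depending only on $f_0,f_1$, such that the following holds for $\lambda\ge\lambda_0$. With probability at least $\gamma$, the history up to time $x+L$ is such that the block follows each of $f_0,f_1$ with conditional probability at least $\gamma$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:lower}]
By averaging over its coins, we may assume that the algorithm is deterministic. We use two pairs $f_0,f_1$ below. Take $\gamma$ and a large $\lambda_0$ that work for both, and let $k_0=16\lambda_0^2$.

Let $A$ be the set of buyers served. For a block, let $a$ be the number of low buyers served in $[x+L/2,x+L]$. This number is determined at time $x+L$. Call the block \emph{lost} if either $a<\lambda/4$ and it follows $f_0$, or $a\ge\lambda/4$ and it follows $f_1$. By Lemma~\ref{lem:script}, it is lost with probability at least $\gamma^2$. We show that each lost block allows an offline improvement of at least $\lambda/10$. For a set $P$ of traders, write $P[s,t]$ for the number of its members arriving in $[s,t]$, and similarly for other intervals.

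\smallskip\noindent\emph{Case 1: $\tau k\le\sqrt k/4$.}
Let $\lambda=\max\{\tau k,\lambda_0\}$, and give every seller the stay $\rho=\lambda/k$. Then $L\le1/16$, so at least $1/(8L)$ consecutive blocks fit in $[0,1/2]$. By Hall's theorem, a set $P$ of buyers can be served if and only if
\begin{equation}\label{eq:hall}
P[s,t]\le S[s-\rho,t]\qquad\text{for all }s\le t.
\end{equation}
For $\xi\in\{0,1\}$, let $f_\xi$ be piecewise linear through
\[
(0,0),\quad(\tfrac12,-5),\quad(1,-5),\quad(\tfrac54,-5+0.95\xi),\quad(2,-10+0.95\xi).
\]
In a lost block following $f_\xi$, put $K=[x+L/2,x+5L/4]$. Form $A'$ by replacing the members of $A$ that arrive in $K$ with all buyers arriving in $K$ if $\xi=0$, and with all high buyers arriving in $K$ if $\xi=1$.

If $\xi=0$, the total valuation increases by at least $\lambda/2-2\eta\lambda-a\ge\lambda/10$. If $\xi=1$, then \eqref{eq:hall} shows that $A$ has at most $\frac34\lambda^2+(1+2\eta)\lambda$ members in $K$, and at least $a$ of them are low. The set $A'$ has at least $\frac34\lambda^2+(0.95-2\eta)\lambda$ high buyers there. The increase is at least $a-(0.1+8\eta)\lambda\ge\lambda/10$.

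We check \eqref{eq:hall} for $A'$. Let $\phi(u)$ be $f_\xi(u)$ plus the length of $[0,u]$ if $\xi=0$, or plus the length of $[0,u]\setminus[\frac12,\frac54]$ if $\xi=1$. For $s=x+uL\le t=x+u'L$ in the block,
\[
A'[s,t]\le k(t-s)+(\phi(u')-\phi(u)+6\eta)\lambda .
\]
The function $\phi$ falls linearly by $4.5$ before $K$, rises by at most $0.95$ on $K$, and falls linearly by $4.25$ after $K$. Only intervals $[s,t]$ that meet $K$ need checking. If $[s-\rho,t]$ lies in the block, then $S[s-\rho,t]\ge k(t-s)+(1-2\eta)\lambda$, which suffices.

Otherwise, let $[s',t']$ be the part of $[s,t]$ in the block. It meets $K$ and comes within $\rho=L/\lambda$ of an end of the block. The corresponding increment of $\phi$ is therefore at most $-3$, and $A'[s',t']\le S[s',t']-2\lambda$. Put $x'=x+2L$. For the parts outside the block, if any, \eqref{eq:hall} gives
\[
A[s,x)\le S[s-\rho,x),\qquad A(x',t]\le S(x'-\rho,t]\le S(x',t]+2\lambda .
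\]
Adding these bounds proves \eqref{eq:hall} for $A'$.

This check used only that $A$ can be served, so we may modify the lost blocks one after another. Hence $\E[G_{Opt}-G]\ge\gamma^2\lambda/(80L)=\gamma^2k/(80\lambda)$.

\smallskip\noindent\emph{Case 2: $\tau k>\sqrt k/4$.}
Let $\lambda=\sqrt{k/2}$, give every seller the stay $\max\{1,\tau\}$, and use the single block $[0,1]$. Now $P$ can be served if and only if $P[0,t]\le S[0,t]$ for all $t$. Let $f_0(u)=-u$, and let $f_1$ be piecewise linear through $(0,0)$, $(1,-1)$, $(\frac32,0)$ and $(2,-2)$.

Suppose that the block is lost and follows $f_\xi$. Let $A'$ contain all buyers, except that for $\xi=1$ we omit the low buyers arriving in $[0,3/4]$. For $\xi=0$, its valuation exceeds that of $A$ by at least $\lambda/4-2\eta\lambda$. For $\xi=1$, the numbers of sellers and high buyers in $[0,3/4]$ differ by at most $2\eta\lambda$, so the excess is at least $a-4\eta\lambda$. In both cases $A'[0,t]\le S[0,t]+4\eta\lambda$ for all $t$. Deleting the first $\lceil4\eta\lambda\rceil$ members of $A'$ gives a set that can be served and still improves on $A$ by $\lambda/10$. Hence $\E[G_{Opt}-G]\ge\gamma^2\lambda/10=\gamma^2k/(20\lambda)$.

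\smallskip
In both cases $G_{Opt}\le2k$ and $1/\lambda=\Omega(\min\{1,1/\sqrt k+1/(\tau k)\})$. The theorem follows. \qed
\end{proof}

\section{A Truthful \& Deficit-Free Online Double Auction}\label{sec:mech}

\subsection{Specification of $\M$}
An independent fair coin assigns each trader to one of two \textbf{halves}, $X$ and $Y$. Trades take place within a half. We describe the rules for $X$, whose parameters come from the reports in $Y$. The rules for $Y$ are symmetric. Throughout this subsection, keys and times are the reported ones.

For $j\ge1$, let $t_j=2^{-j}$ and call $[t_j,2t_j)$ \textbf{epoch} $j$. Later epochs thus have smaller indices. The \textbf{sample} of epoch $j$ consists of the traders of $Y$ who arrive before $t_j$. Let $b_j(p)$ be the number of sampled buyers above the price $p$, and $s_j(p)$ the number of sampled sellers below $p$. Put
\[
z_j(p)=\sqrt{b_j(p)}-\sqrt{s_j(p)},\qquad m_j=\max_p\,\min\{b_j(p),s_j(p)\}.
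\]
The function $z_j$ is non-increasing, and constant between sampled keys. Hence there are prices $\tilde\sigma_j\le\tilde\beta_j$, each a sampled key or infinite, such that for every $p\in\mathbb{R}^2$ other than a sampled key,
\[
p<\tilde\sigma_j\iff z_j(p)\ge j,\qquad p>\tilde\beta_j\iff z_j(p)\le-j .
\]
These prices form a confidence interval for $p^*$. Let $\tau_j$ be the shortest stay of a sampled seller, with $\tau_j=\infty$ if there is none.

\begin{framed}
\noindent\textbf{The Allocation Policy of $\M$ in $X$}\\
\rule{\textwidth}{0.5pt}
At the start of epoch $j$:
\begin{itemize}
\item If the sample is empty, set $\sigma_j=-\infty$ and $\beta_j=+\infty$. Otherwise, obtain $\sigma_j$ and $\beta_j$ by clipping $\tilde\sigma_j$ and $\tilde\beta_j$ to the previous interval $[\sigma_{j+1},\beta_{j+1}]$. That is, a price outside that interval is moved to the endpoint on its side.
\item A buyer with key $p$ is \textbf{eligible} if $p>\beta_j$, and \textbf{strong} if in addition $b_j(p)\le m_j/2$.
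\item A seller with key $p$ is \textbf{eligible} if $p<\sigma_j$, and \textbf{strong} if in addition $s_j(p)\le m_j/4$.
\item Set $w_j=\frac18\min\{\tau_j,\sqrt{t_j/(m_j+1)}\}$. Seller $i$ is \textbf{ripe} at a time $t$ of this epoch if $t-a_i\ge w_j$.
\end{itemize}
A buyer and a seller are \textbf{compatible} if both are active, unmatched and eligible, and either the buyer is strong or the seller is ripe.

At each time $t<1$, while there is a compatible pair:
\begin{itemize}
\item Take the earliest-arrived buyer who has a compatible seller.
\item Match him with a compatible seller, preferring strong sellers and, subject to that, earlier arrivals. Break ties in arrival times by label.
\end{itemize}
\end{framed}

An eligible trader who is not strong is \textbf{weak}. A pair can become compatible only at an arrival, at the start of an epoch, or when a seller ripens, so the policy acts at finitely many times. A trader is \textbf{waiting} at time $t$ if he is active and still unmatched after the trades of time $t$. Two waiting traders are never compatible.

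\begin{framed}
\noindent\textbf{The Payment Policy of $\M$}\\
\rule{\textwidth}{0.5pt}
Keep the coins and all other reports fixed.
\begin{itemize}
\item A matched buyer $i$ pays the infimum of the valuations $v$ for which the report $(v,a_i,d_i)$ would be matched.
\item A matched seller $i$ receives the supremum of the valuations $v$ for which the report $(v,a_i,d_i)$ would be matched.
\end{itemize}
\end{framed}

These amounts depend only on reports received by time $d_i$. A buyer can deposit his bid when he trades and collect a refund when he leaves.

For example, suppose that $\sigma_j,\beta_j$ have values $4,7$ in one epoch and $5,6$ in the next, which is the last. A ripe seller of valuation $1$ meets a buyer of valuation $9$ in the first of these epochs. Both stay until the end, and nobody else is in $X$. They trade at once. The buyer pays $6$ and the seller receives $5$, so neither would gain by waiting for the better price.

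\subsection{Properties of $\M$}
Say that one report of a trader \emph{dominates} another if its interval contains the other's and its valuation is at least as high for a buyer, or at least as low for a seller.

\begin{lemma}\label{lem:mono}
Fix the coins and the reports of all traders other than $i\in X$.
\begin{enumerate}
\item[(a)] If $i$ is never matched, deleting him leaves the trades in $X$ and their times unchanged.
\item[(b)] If $i$ is matched with some report, he is matched with every report that dominates it.
\end{enumerate}
\end{lemma}
\begin{proof}
The parameters used in $X$ do not depend on $i$. Whenever the policy selects a pair not containing $i$, it would select the same pair in his absence. So, until $i$ is matched, the run agrees with the run without him. This proves (a).

Suppose that $\theta'$ dominates $\theta''$, and that $i$ is matched with $\theta''$ but not with $\theta'$. Both runs agree with the run without $i$ up to the step at which $\theta''$ is matched. At that step, $\theta'$ is compatible with every trader with whom $\theta''$ is, and its priority is no lower. If $i$ is a buyer, he is therefore selected with $\theta'$ as well. If $i$ is a seller, then with $\theta'$ the policy selects either the same buyer, who again receives $i$, or a buyer of higher priority, whose only compatible seller is $i$. In every case $\theta'$ is matched, a contradiction. \qed
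\end{proof}

\begin{theorem}\label{thm:truth}
$\M$ is truthful, individually rational and deficit-free. This requires no assumption on arrival times or stays.
\end{theorem}
\begin{proof}
Consider a buyer of valuation $v$. For a reported interval $I$, let $c(I)$ be the infimum of his winning valuations, or $\infty$ if there is none. By Lemma~\ref{lem:mono}(b), he is matched if he bids above $c(I)$, and he is not matched if he bids below it. His best utility with $I$ is thus $\max\{v-c(I),0\}$, and bidding $v$ attains it. The same lemma shows that shrinking $I$ cannot decrease $c(I)$. So the true report is optimal and gives non-negative utility. The argument for sellers is symmetric.

By clipping, $\sigma_j\le\sigma_1\le\beta_1\le\beta_j$ for all $j$. If $X$ has a trade, then $\sigma_1$ and $\beta_1$ are finite. Every winning report of a buyer in $X$ has its key above $\beta_1$, so he pays at least the value of $\beta_1$. Likewise, a seller in $X$ receives at most the value of $\sigma_1$. \qed
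\end{proof}

With the deposits described above, the auctioneer's cash balance is non-negative at all times. Note also that every trade between truthful traders has non-negative gain.

\section{Competitiveness of $\M$}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that, in every $\tau$-patient market with $k$ efficient trades, $\M$ with truthful reports satisfies
\[
\E[G]\ge\Big(1-\frac{C}{\sqrt k}-\frac{C}{\tau k}\Big)G^* .
\]
It obtains at least the same fraction of the optimal social welfare.
\end{theorem}

Put
\[
\ell=\tfrac18\min\{\tau,k^{-1/2}\},\qquad\Lambda=k\ell\le\sqrt k/8 .
\]
We must bound the expected loss by $O(G^*/\Lambda)$. Since $G\ge0$, we may assume that $\Lambda$, and hence $k$, exceeds a large constant. We analyse the half $X$, and we may assume that arrival times are distinct.

The proof has three steps. First, the sample misclassifies only $O(\sqrt k)$ traders in expectation. Second, each of the most valuable traders is missed with probability $O(1/\Lambda)$. Third, only $O(k/\Lambda)$ efficient traders are missed in expectation.

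\subsection{Accuracy of the Prices}
The \emph{ideal status} is strong for buyers of rank at most $k/2$ and sellers of rank at most $k/4$. It is weak for the other efficient traders, and ineligible for everyone else. A \emph{top} trader is one of rank at most $k/8$.

Choose $j_*$ so that $t_*=t_{j_*}$ lies in $(k^{-1/2}/2,\,k^{-1/2}]$, and put
\[
h=\min\{\tau_{j_*},k^{-1/2}\}\ge8\ell .
\]
A trader of $X$ is \textbf{irregular} if at least one of the following holds:
\begin{enumerate}
\item[(i)] his status differs from his ideal status in an epoch that ends after his arrival;
\item[(ii)] he is efficient and arrives before $t_*$;
\item[(iii)] the trader is an efficient seller whose stay is less than $h$.
\end{enumerate}
Let $R$ be the set of irregular traders. The other efficient traders of $X$ are \textbf{regular}. Every matched trader of $X$ is regular or irregular.

Finally, let $Z$ be the set of traders, from either half, whose keys lie in
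\[
[\min_j\tilde\beta_j,\,p^*)\ \cup\ (p^*,\,\max_j\tilde\sigma_j].
\]
An interval with reversed endpoints is empty. Thus $Z$ records how far the confidence intervals ever miss $p^*$.

\begin{lemma}\label{lem:prices}
We have $\E|Z|=O(\sqrt k)$ and $\E|R|=O(\sqrt k)$. Every inefficient trader of $X$ who is ever eligible belongs to $Z$. Moreover, there is an event $\G$ of probability $1-O(k^{-1/2})$ on which $|Z|\le k/8$ and, in every epoch $j\le j_*$, all top traders of $X$ are strong and $\ell\le w_j\le h/4$.
\end{lemma}
\begin{proof}
Each trader belongs to the sample of epoch $j$ independently with probability $q_j=t_j/2$.

\smallskip\noindent\emph{The size of $Z$.}
A binomial variable $N$ of mean $\nu$ satisfies
\begin{equation}\label{eq:sqrt}
\Pr[\,|\sqrt N-\sqrt\nu|\ge x\,]\le2e^{-x^2}.
\end{equation}
This standard bound follows from Chernoff's, because $y\ln(y/\nu)-y+\nu\ge(\sqrt y-\sqrt\nu)^2$.

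Let $p_d\le p^*$ be a price, other than a key, with exactly $d$ keys between it and $p^*$. If $[\tilde\beta_j,p^*)$ contains more than $d$ keys, then $z_j(p_d)\le-j$. In the whole market there are $s\le k$ sellers below $p_d$ and $s+d$ buyers above it. So the square roots of the means of $b_j(p_d)$ and $s_j(p_d)$ differ by at least $y_d=\sqrt{q_j}(\sqrt{k+d}-\sqrt k)$, and $y_d^2\ge\frac18q_j\min\{d^2/k,d\}$. By \eqref{eq:sqrt},
\[
\Pr[z_j(p_d)\le-j]\le4e^{-(j^2+y_d^2)/4}.
\]
Summing over $d$ and $j$, and treating $\tilde\sigma_j$ symmetrically, gives
\[
\E|Z|=O\Big(\sum_{j\ge1}e^{-j^2/4}\big(\sqrt{k/q_j}+1/q_j\big)\Big)=O(\sqrt k).
\]

\smallskip\noindent\emph{The effect of clipping.}
By induction over the epochs, $\beta_j\ge\min_l\tilde\beta_l$ and $\sigma_j\le\max_l\tilde\sigma_l$. Hence an inefficient trader outside $Z$ is never eligible. Also $\beta_j\le\max\{\tilde\beta_j,\sigma_{j+1}\}$. So an efficient buyer outside $Z$ is eligible in epoch $j$ if his key is above $\tilde\beta_j$. Symmetrically, an efficient seller outside $Z$ is eligible if her key is below $\tilde\sigma_j$.

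\smallskip\noindent\emph{The size of $R$.}
Let $D_j$ be the largest deviation from $q_jr$ of the number of sampled traders among the first $r$ ranks of one side, over both sides and all $r\le k$. Doob's inequality gives $\E D_j^2\le8q_jk$. The number $m_j$ lies between $b_j(p^*)$ and $s_j(p^*)$, so $|m_j-q_jk|\le D_j$. Put
\[
\Delta_j=\big(2D_j+2j\sqrt{q_jk}\big)/q_j,\qquad\text{so that}\qquad\E\Delta_j=O\big(j\sqrt{k/t_j}\big).
\]
Consider a buyer of $X$ with rank $r$ and key $p$. If $r\le k-\Delta_j$, then
\[
s_j(p)\ge q_jk-D_j,\qquad b_j(p)\le q_jk-D_j-2j\sqrt{q_jk}.
\]
These imply $z_j(p)\le-j$, that is, $p>\tilde\beta_j$. Furthermore, $b_j(p)-m_j/2$ is within $3D_j/2<q_j\Delta_j$ of $q_j(r-k/2)$. So if $|r-k/2|\ge\Delta_j$, the test $b_j(p)\le m_j/2$ holds exactly when $r\le k/2$. The same reasoning applies to sellers, with $k/4$ in place of $k/2$.

Thus a trader of $X\setminus Z$ has his ideal status in epoch $j$ unless his rank is at distance less than $\Delta_j$ from $k/4$, $k/2$ or $k$. Given the coins and the arrivals in $Y$, each of these $O(\Delta_j)$ traders arrives before the end of epoch $j$ with probability $2t_j$. The expected number of traders satisfying (i) is therefore at most
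\[
\E|Z|+O\Big(\sum_{j\ge1}j\sqrt{kt_j}\Big)=O(\sqrt k).
\]
Condition (ii) contributes at most $2kt_*\le2\sqrt k$. For (iii), list all sellers by increasing stay. Those with stay less than $\tau_{j_*}$ precede the first one in the sample of epoch $j_*$, so their expected number is at most $1/q_{j_*}\le4\sqrt k$.

\smallskip\noindent\emph{The event $\G$.}
Let $\G$ be the event that $|Z|\le k/8$ and $D_j\le q_jk/32$ for all $j\le j_*$. By Markov's inequality, it fails with probability $O(k^{-1/2}+\sum_{j\le j_*}1/(q_jk))=O(k^{-1/2})$.

On $\G$, for $j\le j_*$, we have $\Delta_j\le k/16+O(k^{3/4}\log k)\le k/8$. No top trader lies in $Z$, since all efficient traders of larger rank on his side would then lie in $Z$ too. So the top traders of $X$ are strong. Finally, $t_jk/4\le m_j+1\le t_jk$ and $\tau\le\tau_j\le\tau_{j_*}$, which give $\ell\le w_j\le h/4$. \qed
\end{proof}

\subsection{Strong Traders Are Rarely Missed}
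For an interval $J\subseteq[0,1]$, let $N_B(J)$ and $N_S(J)$ count the efficient buyers and sellers of $X$ arriving in $J$. Let $N_B^+(J)$ and $N_S^+(J)$ count those whose ideal status is strong. Let $R(J)$ count the irregular traders who arrive or trade in $J$. Put $\mu=k/2$ and $\varepsilon=1/100$.

An efficient trader $i\in X$ is \textbf{typical} if $t_*\le a_i<1-k^{-1/2}$ and the following hold for every interval $J\subseteq[0,1]$ of length $|J|\ge\ell$ whose closure contains $a_i$:
\begin{enumerate}
\item[(T1)] $N_B(J)$, $N_S(J)$, $N_B^+(J)$ and $N_S^+(J)$ are within $\varepsilon\mu|J|$ of $\mu|J|$, $\mu|J|$, $\mu|J|/2$ and $\mu|J|/4$ respectively;
\item[(T2)] $R(J)\le\varepsilon\mu|J|$.
\end{enumerate}

\begin{lemma}\label{lem:typical}
For each efficient trader $i$, the probability that $i$ is in $X$, is never matched and is not typical is $O(1/\Lambda)$.
\end{lemma}
\begin{proof}
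The condition on $a_i$ fails with probability at most $2k^{-1/2}$.

For (T1), condition on $i\in X$ and on $a_i$. In a fixed interval, each of the four counts, excluding $i$, is binomial with mean within $O(1)$ of its stated target. Sandwich $J$ between the nearest intervals whose endpoints are multiples of $1/k$. There are $O(n)$ such intervals of length $n/k$ within distance $1/k$ of $a_i$. By Chernoff's bound, each violates (T1) with tolerance $\varepsilon/2$ with probability $e^{-\Omega(n)}$. Since $\Lambda$ is large, the other half of the tolerance absorbs the rounding. So (T1) fails with probability at most $\sum_{n\ge\Lambda-2}O(n)e^{-\Omega(n)}=O(1/\Lambda)$.

For (T2), condition on the coins, with $i\in X$, and on all arrival times except $a_i$. This determines $R\setminus\{i\}$ and the run in $X$ without $i$. Mark, with multiplicity, the arrival and trade times of the members of $R\setminus\{i\}$ in that run. The marks do not depend on $a_i$. If $i$ is never matched, they are also the times in the actual run, by Lemma~\ref{lem:mono}(a).

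As $\varepsilon\mu\ell\ge2$, a failure of (T2) then puts $a_i$ in a closed interval $J$ containing more than $\varepsilon\mu|J|/2$ marks. By the Vitali covering lemma, the union of all such intervals has length $O(|R\setminus\{i\}|/k)$. Since $a_i$ is uniform, this case has probability $O(\E|R|/k)=O(k^{-1/2})$. \qed
\end{proof}

\begin{lemma}\label{lem:strong}
On $\G$, every typical trader who is strong at all times from his arrival until time $1$ is matched.
\end{lemma}
\begin{proof}
Suppose that such a trader $i$ is never matched.

\smallskip\noindent\emph{For a buyer.}
Put $t=a_i$. No eligible seller is waiting at time $t$. Call a regular weak seller \emph{quick} if she is matched less than $\ell$ after her arrival. A regular weak seller arriving in $(t-\ell,t]$ is still active at $t$, so she is matched by time $t$ and is quick.

Let $u$ be the last arrival time, up to $t$, of a regular weak seller who is not quick. Put $u=0$ if there is none. Then $J=(u,t]$ has length at least $\ell$, and all regular weak sellers arriving in $J$ are quick and trade in $J$. They are not ripe when they trade, because $w_j\ge\ell$. So their partners are strong.

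If such a partner is regular, he arrived in $J$. Otherwise he would have been waiting at time $u$, together with the compatible seller who arrived at $u$. Hence
\[
N_S(J)-N_S^+(J)\le N_B^+(J)+R(J).
\]
Typicality now gives $\frac34-2\varepsilon\le\frac12+2\varepsilon$, which is false.

\smallskip\noindent\emph{For a seller.}
Put $t=a_i+\ell<1$. Seller $i$ is waiting throughout $[a_i,t]$, because $\tau\ge\ell$. Let $H$ consist of $i$ and the regular strong sellers. Let $u\le a_i$ be the least time such that, at every time in $J=[u,t]$, some member of $H$ is waiting.

Every regular strong buyer arriving in $J$ is matched at once, and by the priority rule his partner is strong. If she is regular, she arrived in $J$. Otherwise she would have been waiting from her arrival until $u$, contrary to the choice of $u$. Hence
\[
N_B^+(J)\le N_S^+(J)+R(J).
\]
This gives $\frac12-\varepsilon\le\frac14+2\varepsilon$, which is again false. \qed
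\end{proof}

\subsection{Few Efficient Traders Are Missed}
Waiting sellers absorb imbalances between supply and demand of size up to about $\Lambda$. We show that only the excess over this size causes losses. For $N\in\{N_B,N_S\}$, define the truncated variation
\[
V(N)=\sup\sum_J\Big(\big|N(J)-\mu|J|\big|-\frac\Lambda2\Big)^+,
\]
where $x^+=\max\{x,0\}$ and the supremum is over finite families of disjoint intervals in $[0,1]$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:tv}
$\E V(N)=O(k/\Lambda)$ for $N\in\{N_B,N_S\}$.
\end{lemma}

\begin{lemma}\label{lem:count}
The expected number of efficient traders of $X$ who are never matched is $O(k/\Lambda)$.
\end{lemma}
\begin{proof}
The complement of $\G$ contributes $O(\sqrt k)$, so we work on $\G$. Let $U$ be the set of typical regular weak sellers who are never matched. By Lemma~\ref{lem:strong}, any other efficient seller of $X$ who is never matched is irregular or not typical. By Lemmas~\ref{lem:prices} and~\ref{lem:typical}, the expected number of these is $O(k/\Lambda)$. We now bound $|U|$.

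Put $w=h/4$. Call a regular seller \emph{overdue} at a time $t<1$ if she is waiting at $t$ and arrived no later than $t-w$. An overdue seller is ripe. The times at which some seller is overdue form a finite union of intervals that are closed on the left. Call the connected components of this union \emph{gluts}. A seller $i\in U$ is overdue throughout $[a_i+w,a_i+h]$, and we assign her to the glut containing this interval.

Fix a glut whose assigned set $U_0$ is non-empty. Let $u$ be its start, let $i$ be the last member of $U_0$ to arrive, and put $t=a_i+h$. We use three facts.
\begin{enumerate}
\item Every regular buyer arriving in $[u,t]$ is matched at once, because a ripe eligible seller is waiting.
\item A regular seller who trades in $[u,t]$ arrived no earlier than $u-w$, since otherwise the glut would have started before $u$. The members of $U_0$ arrived in $[u-w,a_i]$ and do not trade.
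\item No regular weak seller arriving in $(a_i,t]$ trades by time $t$. Indeed, $i$ is still active and unmatched, is ripe whenever that seller is, and has priority over her.
\end{enumerate}
Counting the buyers in the first fact through their partners, we obtain
\begin{equation}\label{eq:glut}
N_B([u,t])\le N_S([u-w,a_i])-|U_0|+N_S^+((a_i,t])+R([u,t]).
\end{equation}
Since $i$ is typical, (T1) applies to $[a_i,t]$, $[a_i,a_i+w]$ and $(a_i,t]$. It gives
\[
N_B((a_i+w,t])-N_S^+((a_i,t])\ge\big(\tfrac12-\tfrac94\varepsilon\big)\mu h\ge\tfrac14\mu h\ge\Lambda .
\]
Substituting this in \eqref{eq:glut} yields
\[
|U_0|\le N_S([u-w,a_i])-N_B([u,a_i+w])-\Lambda+R([u,t]).
\]
The first two intervals on the right have the same length and lie in $[0,1]$. The intervals $[u,a_i+w]$ of different gluts are disjoint, and so are their translates $[u-w,a_i]$. Each irregular trader is counted in at most two gluts. Summing over the gluts gives
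\[
|U|\le V(N_S)+V(N_B)+2|R| .
\]
The right-hand side has expectation $O(k/\Lambda)$. This proves the claim for sellers.

Equally many buyers and sellers of $X$ are matched, and at most $|Z|$ of the matched buyers are inefficient. So the unmatched efficient buyers outnumber the unmatched efficient sellers by at most $|N_B([0,1])-N_S([0,1])|+|Z|$. This has expectation $O(\sqrt k)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Let $G_X$ be the gain obtained in $X$, and let $G_X^*$ be the sum of $g_i$ over the efficient traders of $X$. Let $F$ be the set of those who are never matched, and $F'$ the set of matched inefficient traders of $X$. Measuring every valuation from $v^*$ gives
\[
G_X^*-G_X=\sum_{i\in F}g_i+\sum_{i\in F'}g_i .
\]
Since $G_X\ge0$, this difference is at most $G^*$. The complement of $\G$ therefore contributes $O(G^*/\sqrt k)$ to its expectation. On $\G$ there are three contributions.
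\begin{itemize}
\item A top trader in $F$ is not typical, by Lemmas~\ref{lem:prices} and~\ref{lem:strong}. By Lemma~\ref{lem:typical}, each top trader $i$ contributes $O(g_i/\Lambda)$, for a total of $O(G^*/\Lambda)$.
\item Every other member of $F$ has $g_i\le8G^*/k$, by \eqref{eq:rank}. By Lemma~\ref{lem:count}, these traders contribute $O(G^*/\Lambda)$.
\item We have $F'\subseteq Z$ and $|Z|\le k/8$. So the key of each $i\in F'$ lies between $p^*$ and the key of the trader of rank $\lceil k/2\rceil$ on the opposite side of the market. By \eqref{eq:rank}, $g_i\le2G^*/k$. These traders contribute at most $2G^*\E|Z|/k=O(G^*/\sqrt k)$.
\end{itemize}
Hence $\E[G_X^*-G_X]=O(G^*/\Lambda)$. The same holds for $Y$, and $G_X^*+G_Y^*=G^*$. As $1/\Lambda=8\max\{1/\sqrt k,1/(\tau k)\}$, the bound on the gain follows. Social welfare adds the same non-negative constant to $G$ and to $G^*$, so it satisfies the same bound. \qed
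\end{proof}

\section{Conclusion}\label{sec:con}
We have determined, up to a constant factor, the efficiency loss of online double auctions with uniformly random arrivals and a minimum stay for sellers. The best rate available to any online algorithm is attained by a prior-free mechanism that is truthful in valuations, arrivals and departures, is individually rational, and never runs a deficit. For these markets, this settles the question of weak budget balance raised in~\cite{ZZP}. It also removes the need for sellers who are present throughout, for a known number of buyers, and for rising prices. Exchanging the roles of the two sides gives the same results when it is the buyers who have a minimum stay.

Some limitations remain. We have not optimised the constants, and they are large. As in McAfee's auction, the auctioneer may keep a surplus, which counts towards the gain from trade. We do not know whether the same rate is possible if each buyer must pay exactly what his seller receives. Our efficiency analysis also does not cover markets whose population of valuations drifts over time, or markets in which both sides mix patient traders with traders who cannot wait.

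\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:script}}
\begin{proof}
Sellers, high buyers and low buyers arrive independently. It therefore suffices to prove the statement for each group separately and multiply the constants.

The number of low buyers in $[x,x+uL]$ is binomial with mean $u\lambda+O(1)$. Apply Chebyshev's inequality on a fixed fine grid of values of $u$, and use monotonicity between grid points. For large $\lambda$, the low buyers then meet their requirement on the whole block with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ their history up to $x+L$ leaves a conditional probability of at least $1/2$.

Now consider the high buyers with $f\in\{f_0,f_1\}$, or the sellers with $f=0$. Put $\delta=\eta/8$. The \emph{target} of either half of the block is $\lambda^2$ plus $\lambda$ times the increment of $f$ on that half. Say that the half \emph{succeeds} if the number of arrivals since its start stays within $3\delta\lambda$ of the prescribed number throughout. If both halves succeed, the group meets its requirement. Success of the first half is the same event for $f_0$ and $f_1$.

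Given the past and the number $n$ of arrivals in a half, these arrivals are independent and uniform in it. By Donsker's theorem for empirical processes~\cite{Billingsley}, their centred counting process, divided by $\sqrt n$ and rescaled to unit time, converges to a Brownian bridge as $n\to\infty$. The bridge gives positive probability to every uniform neighbourhood of a continuous function that vanishes at both ends. So, if $n$ is within $\delta\lambda+1$ of the target and $\lambda$ is large, the half succeeds with probability bounded below by a positive constant. It remains to control $n$.

Suppose first that the block lies in $[0,1/2]$. Then $\lambda\le\sqrt k\le k/\lambda$. With probability at least $3/4$, the number of group members yet to arrive at time $x$ is within $\sqrt k$ of its mean. In that case the number yet to arrive at time $y$ is $k(1-y)+O(k/\lambda)$ for $y=x$. The same holds for $y=x+L$ if the first half succeeds. For the half starting at $y$, the variable $n$ is then conditionally binomial with success probability $L/(1-y)\le1/2$, mean $\lambda^2+O(\lambda)$ and variance $\Theta(\lambda^2)$. Here the constants may depend on $f$. By the Berry--Esseen theorem, $n$ is within $\delta\lambda$ of the target with probability bounded below.

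Suppose instead that the block is $[0,1]$. In the first half, $n$ is again binomial with mean $\lambda^2+O(\lambda)$ and variance $\Theta(\lambda^2)$, so the same estimate applies. There are $2\lambda^2$ sellers and $2\lambda^2-\lceil2\lambda\rceil$ high buyers in all. Since $f_0(2)=f_1(2)=-2$, a first count within $\delta\lambda$ of its target forces the second to be within $\delta\lambda+1$ of its target.

In both cases, with probability bounded below, the first half succeeds and leaves a history from which the second half succeeds with probability bounded below, for either choice of $f$. \qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:tv}}
\begin{proof}
Write $N(t)=N([0,t])$ and $n=N(1)$. Then $n\le k$ and $\E|n-\mu|\le\sqrt k$. Given $n$, the arrivals are independent and uniform, and
\[
M(t)=N(t)-\int_0^t\frac{n-N(s)}{1-s}\,ds
\]
is a martingale with $\E[M(1)^2\mid n]=n$. The integrand has conditional mean $n$ and conditional variance $ns/(1-s)$. Hence $N(t)-\mu t=M(t)+Q(t)$, where the total variation of $Q$ has expectation at most
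\[
\E|n-\mu|+\int_0^1\sqrt{\frac{k}{1-s}}\,ds\le3\sqrt k .
\]

Starting from time $0$, record each successive time at which $M$ has moved by at least $\Lambda/4$ since the previous recorded time. Let $\bar M(t)$ be the value of $M$ at the last recorded time up to $t$. Then $|M-\bar M|\le\Lambda/4$ everywhere. The jumps of $\bar M$ are increments of $M$ between stopping times, so the sum of their squares has expectation at most $k$. Each jump has size at least $\Lambda/4$. The total variation of $\bar M$ therefore has expectation at most $4k/\Lambda$.

On any interval $J$, the increments of $M$ and $\bar M$ differ by at most $\Lambda/2$. So $\big|N(J)-\mu|J|\big|-\Lambda/2$ is at most the variation of $\bar M+Q$ on $J$. Summing over disjoint intervals gives
\[
\E V(N)\le4k/\Lambda+3\sqrt k=O(k/\Lambda),
\]
because $\Lambda\le\sqrt k$. \qed
\end{proof}

\end{document}
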